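\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\TT}{\mathcal T}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\vuo}{\mathbin{\square}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\env}{env}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
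\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\title{The number of limits needed to split nested sums\\ and $L$-infimal convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider functions assembled from proper lower semicontinuous convex functions by composite sums and lower semicontinuous hulls of $L$-infimal convolutions. We ask whether the proximity operator of the result can be computed from those of its constituents. Some prescribed operations are assumed to satisfy a closedness condition, which is weaker than the usual qualification conditions. The others are only assumed to produce proper functions. To these data we attach an integer $d$ that counts alternations between the two operations. We prove that $d$ nested strong limits suffice in arbitrary Hilbert spaces, and that no method succeeds with $d-1$ limits when all the spaces have dimension at least six. In such spaces, a splitting algorithm that converges on every instance therefore exists if and only if $d=1$. For semialgebraic functions in finite dimension, one limit suffices for every $d$.
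\end{abstract}

\section{Introduction}

Primal-dual splitting methods minimize a structured convex function by activating each of its constituents separately. The structures that they cover have grown steadily: sums with linear compositions \cite{BC11,Condat}, infimal convolutions \cite{CP12,Vu13,Comb13}, and infimal convolutions of linearly composed functions \cite{Becker}. Recently, V\~u and V\~u \cite{VV} treated problems involving the $L$-infimal convolution of two functions $F$ on $\GG$ and $G$ on $\HH$, where $L\colon\GG\to\HH$ is bounded and linear:
\begin{equation}
F\vuo_L G\colon x\mapsto\inf_{y\in\GG}\big(F(y)+G(x-Ly)\big).
\end{equation}
In these works the problem is flattened into one monotone inclusion in primal, dual and auxiliary variables. Qualification and range conditions then guarantee that this inclusion has a solution.

For the simplest structure such conditions can be dropped, provided that the objective is strongly convex: a Dykstra-like algorithm computes the proximity operator of $F+G$ whenever this sum is proper \cite{Dykstra}. It is natural to ask how far this goes. Which structures can be fully split, and at which operations is a qualification condition needed? In this work we answer both questions for proximity operators, in spaces of dimension at least six.

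The operation conjugate to $\vuo_L$ is the composite sum. For a bounded linear operator $L\colon\HH\to\GG$, we write it as
\begin{equation}
F+_LG=F\circ L+G.
\end{equation}
We denote by $F\boxdot_LG$ the lower semicontinuous hull of $F\vuo_LG$, and we omit $L$ when $L=\Id$. Taking for $G$ the zero function in $F+_LG$, or the indicator of $\{0\}$ in $F\vuo_LG$, gives the linear composition and the infimal postcomposition. We study arbitrary nestings of these operations.

\begin{problem}\label{p:main}
An \emph{expression} is a finite rooted binary tree with at least one internal vertex. The internal vertices are called \emph{nodes}, and each has one of two types, \emph{sum} or \emph{convolution}. Every vertex $v$ carries a real Hilbert space $\HH_v$, and the two children $v',v''$ of a node $v$ satisfy $\HH_{v''}=\HH_v$. An \emph{instance} assigns a function $F_v\in\Gamma_0(\HH_v)$ to every leaf and a bounded linear operator $L_v$ to every node. It defines recursively
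\begin{equation}\label{e:rec}
F_v=\begin{cases}
F_{v'}+_{L_v}F_{v''},&\text{if $v$ is a sum},\\
F_{v'}\boxdot_{L_v}F_{v''},&\text{if $v$ is a convolution}.
\end{cases}
\end{equation}
A convolution $v$ is \emph{closed} if $F_{v'}\vuo_{L_v}F_{v''}$ is lower semicontinuous. A sum $v$ is \emph{closed} if $F_{v'}^*\vuo_{L_v^*}F_{v''}^*$ is lower semicontinuous.

Fix an expression and a set $\QQ$ of nodes. An instance is \emph{admissible} if every $F_v$ is proper and every node in $\QQ$ is closed. Let $\HH$ and $\Phi$ be the space and the function at the root. Given an admissible instance and $z\in\HH$, the problem is to
\begin{equation}\label{e:main}
\underset{x\in\HH}{\text{minimize}}\;\;\Phi(x)+\frac12\|x-z\|^2,
\end{equation}
the leaves being accessed through their proximity operators.
\end{problem}

The set $\QQ$ lists the operations at which a qualification condition is available, since the usual strong relative interior conditions imply closedness (Lemma~\ref{l:AB}). Problem~\ref{p:main} always has the unique solution $\prox_\Phi z$. Its difficulty is governed by the following integer.

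\begin{definition}\label{d:depth}
The \emph{depth} of Problem~\ref{p:main} is the largest $d$ for which there exist nodes $v_1,\dots,v_d$ such that, for every $i<d$, $v_i\notin\QQ$ and $v_{i+1}$ is an ancestor of $v_i$ of the other type.
\end{definition}

For example, $f+\sum_ig_i\circ L_i$ has depth $1$. The expression $f+\sum_i(g_i\boxdot\ell_i)\circ L_i$ has depth $1$ if all its convolutions belong to $\QQ$, and depth $2$ otherwise. When $\QQ=\varnothing$, the chain $(((f_0+f_1)\boxdot f_2)+f_3)\boxdot\cdots$ with $d$ operations has depth $d$.

Our main result is that the depth is the number of nested limits needed to solve the problem.
\begin{enumerate}
\item In arbitrary Hilbert spaces, $\prox_\Phi z$ is a $d$-fold iterated strong limit of points, each obtained from finitely many proximal steps on the leaves (Theorem~\ref{t:upper}).
\item If all the spaces have dimension at least six, no method achieves this on all admissible instances with fewer than $d$ limits (Theorem~\ref{t:lower}). No restriction is placed on its memory, its step sizes or its update rule.
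\end{enumerate}
In dimension at least six, a convergent splitting algorithm thus exists if and only if $\QQ$ contains every node that has an ancestor of the other type. The hierarchy is already infinite in $\RR^6$. It collapses to a single limit for semialgebraic functions in finite dimension (Theorem~\ref{t:semi}).

Section~\ref{s:NB} collects notation and preliminary results. The algorithm and its convergence are the subject of Section~\ref{s:algo}, and the lower bound is proved in Section~\ref{s:lower}. In Section~\ref{s:app} we return to the problem of \cite{VV}, with the smooth term $\|\cdot\|^2/2$. There, the qualification and range conditions can both be replaced by properness and lower semicontinuity of the $L$-infimal convolutions. Without lower semicontinuity, no algorithm converges on all solvable instances.

\section{Notations and Background}\label{s:NB}

We follow the notation of \cite{livre}, except that $\NN=\{1,2,\dots\}$. The class of proper lower semicontinuous convex functions on $\HH$ is $\Gamma_0(\HH)$, the conjugate of $F$ is $F^*$, and the indicator of a set $C$ is $\iota_C$. We write $\iota_a=\iota_{\{a\}}$ and $q=\|\cdot\|^2/2$. For $F\in\Gamma_0(\HH)$ and $\gamma>0$, the Moreau envelope $\env_\gamma F=F\vuo(q/\gamma)$ has the $\gamma^{-1}$-Lipschitzian gradient $(\Id-\prox_{\gamma F})/\gamma$, and it increases pointwise to $F$ as $\gamma\downarrow0$. Moreau's decomposition reads
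\begin{equation}\label{e:moreau}
\prox_{\gamma F^*}x=x-\gamma\prox_{F/\gamma}(x/\gamma).
\end{equation}

The next definition adapts the towers of algorithms of \cite{DM,Hansen} to splitting methods.

\begin{definition}\label{d:tower}
A \emph{query} consists of a leaf $v$, a number $\gamma>0$ and a point $x\in\HH_v$. Its \emph{answer} is the point $\prox_{\gamma F_v}x$ together with the value of $F_v$ at that point. A \emph{procedure} is given $z$ and the linear operators, makes finitely many queries, and returns a point of $\HH$. Each query, the decision to stop and the output are arbitrary functions of these data and of the previous answers. A \emph{tower of height $k$} is a family of procedures whose outputs satisfy
\begin{equation}\label{e:tower}
\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}x_{n_1,\dots,n_k}=\prox_\Phi z
\end{equation}
for every admissible instance and every $z$, all the inner limits being required to exist. The limits are weak unless stated otherwise. A \emph{splitting algorithm} is a sequence of procedures. Thus a tower of height one is a splitting algorithm that always converges to the solution, and a tower of height zero is an exact finite procedure.
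\end{definition}

A direct computation gives $(F\vuo_LG)^*=F^*+_{L^*}G^*$. Hence, for $F$ and $G$ in $\Gamma_0$,
\begin{equation}\label{e:conj}
(F\boxdot_LG)^*=F^*+_{L^*}G^*\quad\text{and}\quad(F+_LG)^*=F^*\boxdot_{L^*}G^*,
\end{equation}
whenever the function being conjugated is proper.

\begin{lemma}[{\cite[Theorem 15.27]{livre}}]\label{l:AB}
Let $F\in\Gamma_0(\GG)$, let $G\in\Gamma_0(\HH)$, and let $L\colon\HH\to\GG$ be bounded and linear. If $0\in\sri(\dom F-L(\dom G))$, then $(F+_LG)^*=F^*\vuo_{L^*}G^*$.
\end{lemma}

\begin{notation}\label{n:reg}
For $\varepsilon>0$, define the regularized operations
\begin{equation}
F+_L^\varepsilon G=(\env_\varepsilon F)+_LG\quad\text{and}\quad F\vuo_L^\varepsilon G=(F+\varepsilon q)\vuo_LG.
\end{equation}
To \emph{regularize a node with $\varepsilon$} is to use the corresponding operation in \eqref{e:rec}.
\end{notation}

Since $(F+\varepsilon q)^*=\env_\varepsilon F^*$ has full domain, Lemma~\ref{l:AB} shows that the regularized operations map $\Gamma_0\times\Gamma_0$ to $\Gamma_0$, and that $(F\vuo_L^\varepsilon G)^*=F^*+^\varepsilon_{L^*}G^*$. All four operations preserve the pointwise order, and
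\begin{equation}\label{e:order}
F+_L^\varepsilon G\le F+_LG,\qquad F\boxdot_LG\le F\vuo_L^\varepsilon G.
\end{equation}
If we conjugate the leaves, exchange the two types and replace each $L_v$ by $L_v^*$, then the function at every node is replaced by its conjugate, whether or not some nodes are regularized. Closedness is preserved. We refer to this symmetry as \emph{duality}.

A sequence $(F_n)$ in $\Gamma_0(\HH)$ converges in the sense of Mosco to $F\in\Gamma_0(\HH)$ if $\liminf F_n(x_n)\ge F(x)$ whenever $x_n\rightharpoonup x$, and if every $x$ is the strong limit of a sequence $(x_n)$ with $\limsup F_n(x_n)\le F(x)$. We then write $F_n\to F$. For families indexed by $\varepsilon\downarrow0$, this is required along every sequence, and monotonicity refers to the direction $\varepsilon\downarrow0$.

\begin{lemma}[{\cite[Theorems 3.18, 3.20 and 3.26]{Attouch}}]\label{l:mosco}
Let $F$ and $(F_n)_{n\in\NN}$ be in $\Gamma_0(\HH)$.
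\begin{enumerate}
\item\label{l:m1} $F_n\to F$ if and only if $F_n^*\to F^*$.
\item\label{l:m2} If $(F_n)$ increases and $F=\sup F_n$, or if $(F_n)$ decreases and $F$ is the lower semicontinuous hull of $\inf F_n$, then $F_n\to F$.
\item\label{l:m3} If $F_n\to F$, then $\env_\gamma F_n(x)\to\env_\gamma F(x)$ and $\prox_{\gamma F_n}x\to\prox_{\gamma F}x$ strongly, for every $\gamma>0$ and every $x\in\HH$.
\end{enumerate}
\end{lemma}

The last lemma is a form of the classical fact that the Borel hierarchy is strict. Products of copies of $\{0,1\}$ carry the product topology.

\begin{lemma}\label{l:baire}
Let $d\in\NN$ and $\Omega=\{0,1\}^{\NN^d}$. For $\omega\in\Omega$, define $\omega^i\in\{0,1\}^{\NN^{d-i}}$ by
\begin{equation}\label{e:nor}
\omega^0=\omega\quad\text{and}\quad\omega^{i+1}(\cdot)=1-\sup_{n\in\NN}\omega^i(n,\cdot)\qquad(0\le i<d).
\end{equation}
Then $\omega\mapsto\omega^d\in\{0,1\}$ is not a $(d-1)$-fold iterated pointwise limit of continuous real functions on $\Omega$.
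\end{lemma}

\begin{proof}
Otherwise this function is $\boldsymbol\Sigma^0_d$-measurable \cite[Theorem 24.3]{Kechris}, so the set $S=\{\omega\mid\omega^d=1\}$ is $\boldsymbol\Sigma^0_d$. In the Cantor space, a $\boldsymbol\Pi^0_1$ set is the complement of a countable union of clopen sets, and a $\boldsymbol\Pi^0_{i+1}$ set is the complement of a countable union of $\boldsymbol\Pi^0_i$ sets. Hence every $\boldsymbol\Pi^0_d$ set is the preimage of $S$ under a continuous map, and is therefore $\boldsymbol\Sigma^0_d$. This contradicts \cite[Theorem 22.4]{Kechris}.
\end{proof}

\section{Algorithm and convergence}\label{s:algo}

The algorithm regularizes every node and solves the regularized problem by full splitting. What matters is which nodes share a parameter, and in which order the parameters vanish.

Call a node \emph{active} if it does not belong to $\QQ$ and has an ancestor of the other type. For an active node $v$, list the active nodes on the path from the root to $v$, including $v$. The \emph{rank} of $v$ is one plus the number of changes of type in this list. A node that is not active receives the rank of its nearest active ancestor of the same type, or the rank $0$ if there is none. In Definition~\ref{d:depth} the nodes $v_1,\dots,v_{d-1}$ are active. Conversely, every alternating chain of active nodes can be extended upwards by one node of the other type. Hence the largest rank is $d-1$.

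\begin{algorithm}\label{a:main}
Let $\varepsilon_0,\dots,\varepsilon_{d-1}$ and $\delta$ be strictly positive. Regularize each node of rank $j$ with $\varepsilon_j$, and let $\widetilde F_v$ be the resulting functions. Approximations of $\prox_{\gamma\widetilde F_v}x$ to any accuracy $\eta>0$ are computed recursively as follows.
\begin{enumerate}
\item If $v$ is a leaf, make one query.
\item\label{a:sum} If $v$ is a sum with parameter $\varepsilon$ and operator $L$, set $\tau=(\gamma^{-1}+\varepsilon^{-1}\|L\|^2)^{-1}$, $\kappa=1-\tau/\gamma$, $\eta'=(1-\kappa)\eta/2$ and $y_0=0$. Iterate
\begin{equation}\label{e:fb}
\left\lfloor
\begin{array}{l}
u_l=\varepsilon^{-1}\big(Ly_l-\prox_{\varepsilon\widetilde F_{v'}}(Ly_l)\big)\\[1mm]
y_{l+1}=\prox_{\tau\widetilde F_{v''}}\big(y_l-\tau(\gamma^{-1}(y_l-x)+L^*u_l)\big),
\end{array}
\right.
\end{equation}
where the two proximity operators are approximated so that each step has error at most $\eta'$. Return the first $y_l$, $l\ge1$, for which $\kappa^l(\|y_1\|+\eta')\le\eta'$.
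\item If $v$ is a convolution, apply \ref{a:sum} to $\widetilde F_v^*=\widetilde F_{v'}^*+^\varepsilon_{L^*}\widetilde F_{v''}^*$, using \eqref{e:moreau} at $v$, $v'$ and $v''$.
\end{enumerate}
The output $x(\varepsilon_0,\dots,\varepsilon_{d-1};\delta)$ is the result at the root for $\gamma=1$, $x=z$ and $\eta=\delta$.
\end{algorithm}

The exact step \eqref{e:fb} is a forward-backward step whose smooth part is $\gamma^{-1}$-strongly convex and has a $\tau^{-1}$-Lipschitzian gradient. It is therefore a $\kappa$-contraction with fixed point $y=\prox_{\gamma\widetilde F_v}x$. Consequently,
\[
\|y_l-y\|\le\frac{\kappa^l(\|y_1\|+\eta')+\eta'}{1-\kappa}.
\]
Thus Algorithm~\ref{a:main} is a procedure, and it achieves the requested accuracy.

\begin{theorem}\label{t:upper}
Let $d$ be the depth of Problem~\ref{p:main}. Then, for every admissible instance and every $z\in\HH$,
\begin{equation}\label{e:upper}
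\lim_{\varepsilon_0\downarrow0}\cdots\lim_{\varepsilon_{d-1}\downarrow0}x(\varepsilon_0,\dots,\varepsilon_{d-1};\varepsilon_{d-1})=\prox_\Phi z,
\end{equation}
and all the limits exist in the strong topology. In particular, there exists a tower of height $d$.
\end{theorem}

The proof relies on two lemmas. The first describes which kinds of convergence pass through a regularized node.

\begin{lemma}\label{l:ops}
Suppose that $F_\varepsilon\to F$ and $G_\varepsilon\to G$ as $\varepsilon\downarrow0$.
\begin{enumerate}
\item\label{l:o1} For fixed $\sigma>0$, $F_\varepsilon+_L^\sigma G_\varepsilon\to F+_L^\sigma G$ and $F_\varepsilon\vuo_L^\sigma G_\varepsilon\to F\vuo_L^\sigma G$.
\item\label{l:o2} If both families decrease and $F\boxdot_LG$ is proper, then $F_\varepsilon\vuo_L^\varepsilon G_\varepsilon$ decreases and $F_\varepsilon\vuo_L^\varepsilon G_\varepsilon\to F\boxdot_LG$.
\item\label{l:o3} If the families decrease pointwise to $F$ and $G$, then $F_\varepsilon\vuo_L^\varepsilon G_\varepsilon$ decreases pointwise to $F\vuo_LG$.
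\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:o1}: Set $h_\varepsilon=(\env_\sigma F_\varepsilon)\circ L$ and $h=(\env_\sigma F)\circ L$. By Lemma~\ref{l:mosco}\ref{l:m3}, $h_\varepsilon(x)\to h(x)$ and $\nabla h_\varepsilon(x)\to\nabla h(x)$ strongly. Moreover,
\[
0\le h_\varepsilon(y)-h_\varepsilon(x)-\scal{\nabla h_\varepsilon(x)}{y-x}\le\frac{\|L\|^2}{2\sigma}\|y-x\|^2.
\]
Hence $\liminf h_\varepsilon(x_\varepsilon)\ge h(x)$ if $x_\varepsilon\rightharpoonup x$, and $h_\varepsilon(x_\varepsilon)\to h(x)$ if $x_\varepsilon\to x$ strongly. It follows that $h_\varepsilon+G_\varepsilon\to h+G$. The second claim follows by Lemma~\ref{l:mosco}\ref{l:m1}.

\ref{l:o2}: We have $F\le F_\varepsilon$, so $F_\varepsilon^*$ increases and is bounded above by $F^*$. By Lemma~\ref{l:mosco}\ref{l:m1}--\ref{l:m2}, its supremum is $F^*$. Likewise $\sup G_\varepsilon^*=G^*$. For $\varepsilon\le\sigma$ we have $\env_\varepsilon F_\sigma^*\le\env_\varepsilon F^*_\varepsilon\le F^*$, and therefore $\sup\env_\varepsilon F_\varepsilon^*=F^*$. Thus $F_\varepsilon^*+_{L^*}^\varepsilon G_\varepsilon^*$ increases pointwise to the proper function $F^*+_{L^*}G^*$. We conclude by Lemma~\ref{l:mosco}\ref{l:m1}--\ref{l:m2} and \eqref{e:conj}.

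\ref{l:o3}: Exchange the infimum over $\varepsilon$ with the infimum that defines the convolution.
\end{proof}

The second lemma is the only place where closedness is used. A set $R$ of nodes of one type in a subtree is called \emph{upward closed} if every ancestor of a node of $R$ that lies in the subtree and has that type also belongs to $R$.

\begin{lemma}\label{l:point}
Consider an admissible instance and a subtree. Let $R\subset\QQ$ be an upward closed set of convolutions in this subtree. Regularize the nodes of $R$, and no others, with $\varepsilon$. Then, at every vertex $v$ of the subtree, the resulting function $F_{v,\varepsilon}$ belongs to $\Gamma_0(\HH_v)$, has the same domain as $F_v$, and decreases pointwise to $F_v$. In particular, $F_{v,\varepsilon}\to F_v$.
\end{lemma}

\begin{proof}
We argue by induction from the leaves. If the subtree of $v$ does not meet $R$, then $F_{v,\varepsilon}=F_v$. If $v$ is a sum, the three properties pass from the children to $v$. In the remaining case $v$ is a convolution whose subtree meets $R$, so that $v\in R\subset\QQ$ and $F_v=F_{v'}\vuo_{L_v}F_{v''}$. The function $F_{v,\varepsilon}$ belongs to $\Gamma_0(\HH_v)$ because $v$ is regularized, and its domain is $L_v(\dom F_{v'})+\dom F_{v''}=\dom F_v$. Pointwise convergence follows from Lemma~\ref{l:ops}\ref{l:o3}. In all cases, Lemma~\ref{l:mosco}\ref{l:m2} gives $F_{v,\varepsilon}\to F_v$.
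\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
For $0\le j\le d$, let $F^j_v$ be the function at $v$ when the nodes of each rank $i<j$ are regularized with $\varepsilon_i$ and the other nodes are not regularized. Let $\Phi^j$ be the function at the root, so that $\Phi^0=\Phi$. We shall prove that all these functions are in $\Gamma_0$ and that, for $0\le j<d$ and fixed $\varepsilon_0,\dots,\varepsilon_{j-1}$,
\begin{equation}\label{e:stage}
\Phi^{j+1}\to\Phi^j\quad\text{as}\quad\varepsilon_j\downarrow0.
\end{equation}
The output in \eqref{e:upper} is within $\varepsilon_{d-1}$ of $\prox_{\Phi^d}z$. Hence \eqref{e:upper} follows from \eqref{e:stage} and Lemma~\ref{l:mosco}\ref{l:m3}.

\emph{Step 1: the ranks.} For $j\ge1$, call \emph{$j$-head} an active node of rank $j$ that has no active strict ancestor of rank $j$. Along a path from the root, the ranks of the active nodes start at $1$, and they increase by one exactly at the changes of type. This has the following consequences.
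\begin{enumerate}
\item[(a)] The subtrees of the $j$-heads are disjoint, and every node outside them has rank less than $j$.
\item[(b)] In the subtree of a $j$-head $a$, the nodes of the type of $a$ have rank at least $j$. The $(j+1)$-heads in this subtree are its highest active nodes of the other type.
\item[(c)] Let $v$ be a node in the subtree of $a$ that lies outside the subtrees of the $(j+1)$-heads. If $v$ has the type of $a$, its rank is $j$. Otherwise $v$ is not active and its rank is $j-1$. In the latter case $v\in\QQ$, because $a$ is an ancestor of the other type.
\end{enumerate}
By (b) applied to the $(j+1)$-heads, the remaining nodes of the other type in the subtree of $a$ have rank at least $j+1$. We obtain:
\begin{enumerate}
\item[(d)] In the subtree of a $j$-head $a$, the nodes of rank less than $j$ all have rank $j-1$ and the type opposite to that of $a$. They form an upward closed subset of $\QQ$.
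\end{enumerate}

\emph{Step 2: properness.} Let $j\ge1$. By (d), Lemma~\ref{l:point} and duality, $F_v^j\in\Gamma_0(\HH_v)$ in the subtree of every $j$-head. By (a), all the other nodes are regularized. Hence $F_v^j\in\Gamma_0(\HH_v)$ for every $v$.

\emph{Step 3: proof of \eqref{e:stage} for $j\ge1$.} By (a) and Lemma~\ref{l:ops}\ref{l:o1}, it suffices to show that $F_a^{j+1}\to F_a^j$ for every $j$-head $a$. By duality we may assume that $a$ is a convolution. Let $b$ be a $(j+1)$-head below $a$, which is then a sum. By (d) and Lemma~\ref{l:point}, $F_b^{j+1}$ decreases and converges to $F_b=F_b^j$ as $\varepsilon_j\downarrow0$.

Now move upwards from these heads, and from the leaves that are not below them, to $a$. By (c), each node $v$ that we meet is either a convolution with parameter $\varepsilon_j$ or a sum with the fixed parameter $\varepsilon_{j-1}$. In the first case we use Lemma~\ref{l:ops}\ref{l:o2} and Step~2, and in the second case Lemma~\ref{l:ops}\ref{l:o1}. In both cases $F_v^{j+1}$ decreases and converges to $F_v^j$. In particular this holds for $v=a$.

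\emph{Step 4: proof of \eqref{e:stage} for $j=0$.} Nodes of both types share the parameter $\varepsilon_0$, so $\Phi^1$ need not be monotone. Let $\Phi^+$ be the function at the root when only the convolutions of rank $0$ are regularized, with $\varepsilon_0$. Define $\Phi^-$ in the same way with the sums of rank $0$.

Let $b$ be a sum that has no sum among its strict ancestors. The convolutions of rank $0$ below $b$ are not active, so they belong to $\QQ$. They form an upward closed set by the definition of the rank. By Lemma~\ref{l:point}, the function at $b$ in the construction of $\Phi^+$ decreases and converges to $F_b$. A node outside the subtrees of such sums is a convolution all of whose ancestors are convolutions, and so it has rank $0$. Repeated use of Lemma~\ref{l:ops}\ref{l:o2} gives $\Phi^+\to\Phi$. By duality, $\Phi^-\to\Phi$.

Finally, \eqref{e:order} yields $\Phi^-\le\Phi^1\le\Phi^+$. Thus $\Phi^1$ inherits the lower limit condition from $\Phi^-$ and the upper limit condition from $\Phi^+$, which proves that $\Phi^1\to\Phi$.
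\end{proof}

For semialgebraic data, the $d$ limits can be taken together along a sequence of parameters that does not depend on the instance.

\begin{theorem}\label{t:semi}
Let $(m_k)_{k\in\NN}$ be positive integers tending to $+\infty$, and set $\varepsilon_{j,k}=k^{-m_k^j}$ for $0\le j<d$. Consider an admissible instance of Problem~\ref{p:main} in which all the spaces are finite-dimensional and the epigraphs of the leaves are semialgebraic. Then, for every $z\in\HH$,
\[
x(\varepsilon_{0,k},\dots,\varepsilon_{d-1,k};1/k)\to\prox_\Phi z.
\]
\end{theorem}

\begin{proof}
Set $P_j(\varepsilon_0,\dots,\varepsilon_{j-1})=\prox_{\Phi^j}z$. These maps are defined by first-order formulas, so they are semialgebraic by the Tarski--Seidenberg theorem \cite[Section 2.2]{BCR}. It suffices to show that $P_{j+1}-P_j\to0$ along the given parameters, for each $j<d$. For $j=0$ this follows from \eqref{e:stage}. Let $j\ge1$, fix $\eta>0$, and define on $\left]0,1\right]^j$
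\[
\rho(\varepsilon)=\sup\big\{r\in\left]0,1\right]\;\big|\;(\forall\sigma\in\left]0,r\right[)\;\|P_{j+1}(\varepsilon,\sigma)-P_j(\varepsilon)\|\le\eta\big\}.
\]
By \eqref{e:stage} and Lemma~\ref{l:mosco}\ref{l:m3}, $\rho$ is well defined and strictly positive. Being semialgebraic, it satisfies a nontrivial identity $\sum_la_l(\varepsilon)\rho(\varepsilon)^l=0$ with polynomial coefficients \cite[Lemma 2.5.2]{BCR}. After division by a power of $\rho$, we may assume that $a_0$ is a nonzero polynomial, say of degree $D$. Since $\rho\le1$, there exists $c>0$ such that $\rho\ge c|a_0|$ on $\left]0,1\right]^j$.

At $\varepsilon=(\varepsilon_{0,k},\dots,\varepsilon_{j-1,k})$, the monomial $\varepsilon^\alpha$ equals $k^{-\sum_i\alpha_im_k^i}$. Once $m_k>D$, distinct monomials of $a_0$ have distinct integer exponents, so the largest of them exceeds the others by a factor of at least $k$. Hence there exists $c'>0$ such that, for large $k$,
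\[
\rho(\varepsilon)\ge c'k^{-Dm_k^{j-1}}>k^{-m_k^j}=\varepsilon_{j,k}.
\]
Therefore $\|P_{j+1}(\varepsilon,\varepsilon_{j,k})-P_j(\varepsilon)\|\le\eta$ for large $k$.
\end{proof}

\begin{remark}
We compare these results with earlier work.
\begin{enumerate}
\item When $d=1$, Theorem~\ref{t:upper} gives a strongly convergent splitting algorithm. It requires neither exact infimal convolutions nor multipliers. The case of two summands is in \cite{Dykstra}, and sums of composite functions are treated in \cite{CDV} under a qualification condition. Nested iterations for series-parallel combinations of monotone operators appear in \cite{Chaffey}.
\item Moreau--Yosida and Tikhonov regularization, and the use of monotone limits, are classical \cite{Attouch}. When a semidefinite program with a duality gap is regularized on both the primal and the dual side, the limit can depend on the ratio of the two parameters \cite{TLMO}. The ranks prescribe an order of the parameters that is correct for every admissible instance.
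\item Theorems~\ref{t:upper} and~\ref{t:semi} concern convergence only. We make no claim about the efficiency of Algorithm~\ref{a:main}.
\end{enumerate}
\end{remark}

\section{Optimality of the number of limits}\label{s:lower}

\begin{theorem}\label{t:lower}
Let $d$ be the depth of Problem~\ref{p:main}, and suppose that every space $\HH_v$ has dimension at least six. Then there is no tower of height less than $d$. This remains true for a family of admissible instances in which $z$, the linear operators and all the leaves but one are fixed.
\end{theorem}

We shall make the expression evaluate the $d$ quantifiers in \eqref{e:nor}. An infinite array of bits is stored as one point of the unit circle, on which a convex function can behave almost arbitrarily. Each operation reads this point and passes on the point that stores the next array. The points appear alternately as a constraint on a primal variable and as a slope, and for this reason the same six coordinates can be used at every step.

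Limits are produced by the following identity, valid for every bounded real sequence:
\begin{equation}\label{e:limsup}
\inf_{t\in\RR}\;\sup_{n\in\NN}\Big(\alpha_n-\frac tn\Big)=\limsup_{n\to\infty}\alpha_n.
\end{equation}
Indeed, the supremum is at least $\limsup\alpha_n$ for every $t$, and any finite set of terms becomes irrelevant as $t\to+\infty$. The first lemma provides a leaf that reveals only finitely many bits to each query.

\begin{lemma}\label{l:hide}
Let $\Omega$ be a topological space and let $\theta\in\Gamma_0(\RR^N)$. For $n\in\NN$ and $\omega\in\Omega$, let $a_{n,\omega}$ be an affine function on $\RR^N$. Suppose that the coefficients of these functions are uniformly bounded, and that $\omega\mapsto a_{n,\omega}$ is locally constant for each $n$. Define
\begin{equation}\label{e:hide}
k_\omega(s,y)=\theta(y)-\sqrt s+\sup_{n\in\NN}\big(a_{n,\omega}(y)-ns\big)\quad\text{if }s\ge0,
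\end{equation}
and $k_\omega(s,y)=+\infty$ if $s<0$. Then $k_\omega\in\Gamma_0(\RR^{N+1})$, and the answer to any fixed query to $k_\omega$ or to $k_\omega^*$ is locally constant in $\omega$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $(\bar s,\bar y)$ be the proximal point returned by a query to $k_\omega$. Since $k_\omega(s,\bar y)\le k_\omega(0,\bar y)-\sqrt s$ for $s\ge0$, we have $\bar s>0$. Let $U$ be a bounded neighborhood of $(\bar s,\bar y)$ on which $s\ge\bar s/2$. There exists $n_0$ such that, on $U$ and for every parameter, the terms of \eqref{e:hide} with $n>n_0$ are smaller than the first term. Hence $k_{\omega'}=k_\omega$ on $U$ for all $\omega'$ near $\omega$. A local minimizer of a convex function is a global minimizer, so the query has the same answer for $\omega'$. The claim for $k_\omega^*$ follows from \eqref{e:moreau} and the Fenchel--Young equality.
\end{proof}

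From now on $E=\RR\times\RR^2\times\RR\times\RR^2$, with generic element $(s,p,t,w)$. The second lemma provides the fixed leaves.

\begin{lemma}\label{l:gate}
Let $C$ be a nonempty compact metric space and let $e$ be a continuous injection of $C$ into the unit circle of $\RR^2$. For $n\in\NN$, let $\psi_n\colon C\to\RR^2$ be locally constant with $\|\psi_n\|\le4$. Then there exists $f\in\Gamma_0(E)$, with $\dom f\subset\{s=0\}$, such that for every $\xi\in C$
\begin{equation}\label{e:gate}
f(0,e(\xi),t,w)=\sup_{n\in\NN}\Big(\alpha_n(\xi,w)-\frac tn\Big),
\end{equation}
where $|\alpha_n(\xi,w)|\le4\|w\|$, and $\alpha_n(\xi,w)=\scal{\psi_n(\xi)}{w}$ whenever $n\ge\|w\|$.
\end{lemma}

\begin{proof}
The pairs $(\xi,\xi')$ with $\psi_n(\xi)\ne\psi_n(\xi')$ form a compact set that misses the diagonal. Hence there exists $M_n\ge0$ such that $M_n(1-\scal{e(\xi')}{e(\xi)})\ge8n$ on this set. Define
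\[
f(s,p,t,w)=\iota_0(s)+\sup_{n\in\NN,\;\xi'\in C}\Big(\scal{\psi_n(\xi')}{w}-\frac tn-M_n\big(1-\scal{e(\xi')}{p}\big)\Big).
\]
This function is convex and lower semicontinuous. It satisfies \eqref{e:gate} with
\[
\alpha_n(\xi,w)=\sup_{\xi'\in C}\Big(\scal{\psi_n(\xi')}{w}-M_n\big(1-\scal{e(\xi')}{e(\xi)}\big)\Big).
\]
The penalty is nonnegative and vanishes at $\xi'=\xi$. Thus $\scal{\psi_n(\xi)}{w}\le\alpha_n(\xi,w)\le4\|w\|$, and $f$ is proper. If $n\ge\|w\|$, a point $\xi'$ with $\psi_n(\xi')\ne\psi_n(\xi)$ contributes at most $4\|w\|-8n\le-4\|w\|\le\scal{\psi_n(\xi)}{w}$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\Omega$ and $\omega^0,\dots,\omega^d$ be as in Lemma~\ref{l:baire}.

\emph{Step 1: encoding.} For $0\le i\le d-1$, set
\[
C_i=\prod_{j=0}^i\{0,1\}^{\NN^{d-j}}\quad\text{and}\quad\xi_i(\omega)=(\omega^0,\dots,\omega^i)\in C_i.
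\]
Each $C_i$ is homeomorphic to the Cantor set. For $1\le i\le d-1$, fix a continuous injection $e_i$ of $C_i$ into the unit circle and set $p_i=e_i(\xi_i(\omega))$. We also set $e_0=e_{-1}=0$ and $p_0=p_{-1}=0$.

Let $0\le i\le d-2$ and $n\in\NN$. The map
\[
C_i\to\RR^2\colon(\zeta^0,\dots,\zeta^i)\mapsto e_{i+1}\Big(\zeta^0,\dots,\zeta^i,\,1-\max_{l\le n}\zeta^i(l,\cdot)\Big)-e_{i-1}(\zeta^0,\dots,\zeta^{i-1})
\]
is continuous and has norm at most $2$. Let $\psi_{i,n}$ be a locally constant map within $1/n$ of it. By \eqref{e:nor} and the continuity of $e_{i+1}$,
\begin{equation}\label{e:psi}
\lim_{n\to\infty}\psi_{i,n}(\xi_i(\omega))=p_{i+1}-p_{i-1}\qquad(0\le i\le d-2).
\end{equation}
For $i=d-1$, set $\psi_{d-1,n}(\zeta^0,\dots,\zeta^{d-1})=(4\zeta^{d-1}(n),0)$.

\emph{Step 2: the leaves.} Define $f_0(s,p,t,w)=\iota_0(s)$ and
\[
k_\omega(s,p,t,w)=\iota_0(p)-\sqrt s+\sup_{n\in\NN}\Big(\scal{\psi_{0,n}(\omega)}{w}-\frac tn-ns\Big)\quad\text{if }s\ge0,
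\]
with the value $+\infty$ if $s<0$. This function has the form \eqref{e:hide}. For $1\le i\le d-1$, let $f_i$ be given by Lemma~\ref{l:gate} applied to $C_i$, $e_i$ and $(\psi_{i,n})_{n\in\NN}$. The functions $f_i$ do not depend on $\omega$.

Set $\varphi_0=k_\omega(0,0,\cdot,\cdot)$, and $\varphi_i=f_i(0,p_i,\cdot,\cdot)$ for $i\ge1$. These are finite convex functions of $(t,w)$. By \eqref{e:limsup}, \eqref{e:gate} and \eqref{e:psi},
\begin{equation}\label{e:carry}
\inf_{t\in\RR}\varphi_i(t,w)=\scal{p_{i+1}-p_{i-1}}{w}\qquad(0\le i\le d-2).
\end{equation}
For $w=(w_1,0)$ with $0\le w_1\le1$, the condition $n\ge\|w\|$ holds for every $n$, and hence
\begin{equation}\label{e:last}
\varphi_{d-1}(0,w)=\sup_{n\in\NN}4\omega^{d-1}(n)w_1=4(1-\omega^d)w_1.
\end{equation}

\emph{Step 3: the chain.} Let $S\colon(s,p,t,w)\mapsto(t,w,s,p)$ and set $\TT F=F^*\circ S$. Since $S$ is an orthogonal involution, $\TT$ is an involution of $\Gamma_0(E)$. By \eqref{e:conj}, it exchanges $+$ and $\boxdot$. Define
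\begin{equation}\label{e:chain}
G_0=k_\omega+f_0\quad\text{and}\quad G_i=\TT G_{i-1}+f_i\qquad(1\le i\le d-1).
\end{equation}
We claim that
\begin{equation}\label{e:G}
G_i(s,p,t,w)=\iota_0(s)+\iota_{p_i}(p)+\scal{p_{i-1}}{w}+\varphi_i(t,w).
\end{equation}
This is clear for $i=0$. If it holds for some $i\le d-2$, then
\[
\TT G_i(s,p,t,w)=G_i^*(t,w,s,p)=\scal{p_i}{w}+\varphi_i^*(s,p-p_{i-1}).
\]
By \eqref{e:carry},
\[
\varphi_i^*(0,p-p_{i-1})=\sup_{u\in\RR^2}\Big(\scal{p-p_{i-1}}{u}-\inf_{t\in\RR}\varphi_i(t,u)\Big)=\iota_{p_{i+1}}(p).
\]
Adding $f_{i+1}$, whose domain lies in $\{s=0\}$, gives \eqref{e:G} for $i+1$. This proves the claim. In particular, every $G_i$ is proper.

We now add to $f_{d-1}$, and hence to $G_{d-1}$, the indicator of the set
\[
\big\{(s,p,t,w)\;\big|\;\|p\|\le1,\;t=0,\;w\in[0,1]\times\{0\}\big\},
\]
and we keep the same names. By \eqref{e:last} and \eqref{e:G}, the domain of $G_{d-1}$ is now a segment parametrized by $w_1\in[0,1]$. On this segment $G_{d-1}$ equals $(\beta+4(1-\omega^d))w_1$, where $\beta\in[-1,1]$ is the first coordinate of $p_{d-2}$. Let $z_0=(0,0,0,(2,0))$. The coordinate $w_1$ of $\prox_{G_{d-1}}z_0$ is the projection of $2-\beta-4(1-\omega^d)$ onto $[0,1]$. Therefore
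\begin{equation}\label{e:bit}
\text{the coordinate $w_1$ of $\prox_{G_{d-1}}z_0$ equals $\omega^d$}.
\end{equation}

The last sum in \eqref{e:chain} is closed. Indeed, $\dom f_{d-1}$ is now bounded, so $f_{d-1}^*$ is finite everywhere. The infimal convolution of the conjugates of the two summands is thus less than $+\infty$ everywhere, and it is bounded below by $G_{d-1}^*$. It is a finite convex function on $E$, and hence continuous.

The functions $\TT^iG_i$, $0\le i\le d-1$, are the successive results in the chain of $d$ alternating operations
\begin{equation}\label{e:alt}
\big(\big((k_\omega+f_0)\boxdot\TT f_1\big)+f_2\big)\boxdot\TT f_3\;\cdots.
\end{equation}
Applying $\TT$ to every function in \eqref{e:alt} gives a second chain, which starts with a convolution. In both chains all the results are proper, the last operation is closed, and the final result is $G_{d-1}$ or $\TT G_{d-1}$.

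\emph{Step 4: embedding in the expression.} Suppose first that all the spaces equal $E$, and take $L_v=\Id$ for every node. Any subtree can be made to produce any prescribed $g\in\Gamma_0(E)$ with all its nodes closed. To do so, assign recursively $g$ and $0$ to the children of a sum, and $g$ and $\iota_0$ to the children of a convolution. Only one leaf then depends on $g$.

Let $v_1,\dots,v_d$ be as in Definition~\ref{d:depth}, and choose the chain of Step~3 whose first operation has the type of $v_1$. Assign its first two functions to the children of $v_1$. At each further node on the path from $v_1$ to the root, assign a function to the child that is off the path. At $v_2,\dots,v_d$ this is the next function of the chain. At any other node it is $0$ for a sum and $\iota_0$ for a convolution. All the nodes except possibly $v_1,\dots,v_{d-1}$ are then closed, so the instance is admissible. The function $\Phi$ is $G_{d-1}$ or $\TT G_{d-1}$, and we take $z=z_0$ or $z=Sz_0$ accordingly.

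For general spaces, fix an isometric copy of $E$ in each of them, using the same copy for $v$ and $v''$. Let each $L_v$ be the partial isometry that identifies the copies, and extend each leaf by $+\infty$ outside its copy. Then every $F_v$ is extended in the same way, and every $F_v^*$ is composed with the projector onto the copy. Closedness is unaffected.

By \eqref{e:moreau}, $\prox_{\TT G_{d-1}}(Sz_0)=S(z_0-\prox_{G_{d-1}}z_0)$. In view of \eqref{e:bit}, there is in all cases a continuous affine functional $\lambda$ on $\HH$, independent of $\omega$, such that $\lambda(\prox_\Phi z)=\omega^d$.

\emph{Step 5: conclusion.} The only leaf that depends on $\omega$ is the extension of $k_\omega$ or of $\TT k_\omega$. Run a procedure on the instance with parameter $\omega$. It makes finitely many queries, and by Lemma~\ref{l:hide} they all have the same answers for every $\omega'$ near $\omega$. For such $\omega'$ the procedure makes the same queries and returns the same point. Its output is thus locally constant on $\Omega$. If a tower of height less than $d$ existed, applying $\lambda$ to \eqref{e:tower} would express $\omega\mapsto\omega^d$ by at most $d-1$ iterated limits of continuous functions. This contradicts Lemma~\ref{l:baire}.
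\end{proof}

\begin{remark}
We comment on the scope of Theorem~\ref{t:lower} and on related work.
\begin{enumerate}
\item The impossibility results of \cite{Ryu,MT} concern fixed point schemes built from linear operations and resolvents with limited memory. The result of \cite[Appendix A]{ABC} excludes a class of closed formulas for $\prox_{F+G}$. The behavior of the Douglas--Rachford method in the absence of saddle points is studied in \cite{RLY}. For $d\ge2$, Theorem~\ref{t:lower} rules out every splitting algorithm in the sense of Definition~\ref{d:tower}.
\item The least height of a tower is the solvability complexity index of \cite{Hansen}. This framework is applied to optimization with inexact input in \cite{BHV}; here all the answers are exact. The use of descriptive set theory to bound the index from below appears in \cite{Colbrook} for spectral problems. The irregular behavior of convex functions along a curved boundary is classical \cite[Section 10]{Rock}.
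\item Theorems~\ref{t:upper} and~\ref{t:lower} also limit reformulation. Under the assumptions of Theorem~\ref{t:lower}, the admissible instances cannot all be rewritten as admissible instances of one problem of smaller depth with the same function at the root. This holds even if the rewriting repeats or conjugates the leaves and uses further spaces, operators and functions that do not depend on the leaves. Otherwise Theorem~\ref{t:upper} would give a lower tower.
\item We have not determined the least height for general expressions in dimensions at most five.
\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:app}

We turn to \cite[Problem 1.1]{VV}, with the smooth term $q$ and without its qualification conditions. The infimal postcomposition of $\ell$ by $W$ is $W\triangleright\ell=\ell\vuo_W\iota_0$. As in \cite{VV}, no lower semicontinuous hull is taken in the objective.

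\begin{problem}\label{p:app}
Let $\HH$ be a real Hilbert space, let $z\in\HH$, let $f\in\Gamma_0(\HH)$, and let $m\in\NN$. For $1\le i\le m$, let $\GG_i$, $\XX_i$ and $\YY_i$ be real Hilbert spaces, let $r_i\in\GG_i$, let $g_i\in\Gamma_0(\YY_i)$, and let $\ell_i\in\Gamma_0(\XX_i)$ be strongly convex. Let $L_i\colon\HH\to\GG_i$, $O_i\colon\YY_i\to\GG_i$ and $W_i\colon\XX_i\to\GG_i$ be bounded and linear, and set $T_i=g_i\vuo_{O_i}(W_i\triangleright\ell_i)$. The problem is to
\begin{equation}\label{e:app}
\underset{x\in\HH}{\text{minimize}}\;\;f(x)+\sum_{i=1}^mT_i(L_ix-r_i)+\frac12\|x\|^2-\scal zx,
\end{equation}
where the functions $T_i$ and the objective are assumed to be proper.
\end{problem}

\begin{theorem}\label{t:app}
The following hold for Problem~\ref{p:app}, where queries are made to $f$, $g_i$ and $\ell_i$.
\begin{enumerate}
\item\label{t:a1} There exists a splitting algorithm that converges strongly to the solution of \eqref{e:app} whenever every $T_i$ is lower semicontinuous.
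\item\label{t:a2} No splitting algorithm converges to the solution on all the instances that have one. This is already so for $m=1$, $\HH=\RR$, $\GG_1=\XX_1=\RR^2$ and $\YY_1=\RR^3$, with all the data except $g_1$ fixed.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:a1}: Consider the expression defined by $\Phi_0=f$ and
\[
\Phi_i=\big(g_i\boxdot_{O_i}(\ell_i\boxdot_{W_i}\iota_{r_i})\big)+_{L_i}\Phi_{i-1}\qquad(1\le i\le m),
\]
and let $\QQ$ be the set of its convolutions. Since $\dom\ell_i^*=\XX_i$, Lemma~\ref{l:AB} applied to the conjugates shows that $\ell_i\vuo_{W_i}\iota_{r_i}\in\Gamma_0(\GG_i)$. Moreover, $g_i\vuo_{O_i}(\ell_i\vuo_{W_i}\iota_{r_i})=T_i(\cdot-r_i)$ belongs to $\Gamma_0(\GG_i)$ by assumption. Each $\Phi_i$ is proper because the objective is. Thus the instance is admissible, and the solution of \eqref{e:app} is $\prox_{\Phi_m}z$. No sum has a convolution as an ancestor, so the depth is $1$. By Theorem~\ref{t:upper}, $x(1/k;1/k)$ converges strongly to the solution.

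\ref{t:a2}: Take $f=0$, $z=1$, $r_1=0$, $\ell_1=\iota_0$, $W_1=\Id$, $L_1\colon x\mapsto(0,x)$ and $O_1\colon(s,x,t)\mapsto(s,x)$. For $\omega\in\{0,1\}^\NN$, let $g_1=k_\omega$ be given by \eqref{e:hide} with $y=(x,t)$ and
\[
\theta(x,t)=\iota_{[0,1]}(x),\qquad a_{1,\omega}=0,\qquad a_{n,\omega}(x,t)=\omega_nx-\frac tn\quad(n\ge2).
\]
Then $T_1(s,x)=\inf_tk_\omega(s,x,t)$, which is $+\infty$ unless $s\ge0$ and $x\in[0,1]$. For such $(s,x)$, the inequality $ns+t/n\ge2\sqrt{st}$ for $t\ge0$ and the identity \eqref{e:limsup} give
\[
T_1(s,x)=\begin{cases}-s-\sqrt s,&\text{if }s>0,\\ x\limsup_n\omega_n,&\text{if }s=0.\end{cases}
\]
Hence $T_1$ is proper, and \eqref{e:app} amounts to minimizing $x^2/2-(1-\limsup_n\omega_n)x$ over $[0,1]$. Its unique solution is $1-\limsup_n\omega_n$.

As in Step~5 of the proof of Theorem~\ref{t:lower}, the output of every procedure is locally constant in $\omega$. By Baire's theorem, a pointwise limit of continuous real functions on $\{0,1\}^\NN$ has a point of continuity \cite[Theorem 24.14]{Kechris}. The function $\omega\mapsto1-\limsup_n\omega_n$ has none, since it takes both values on every nonempty open set.
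\end{proof}

\begin{remark}
The convergence theorem of \cite{VV} for this problem assumes that $0\in\sri(\ran O_i^*-\dom g_i^*)$ for every $i$, together with a range condition that provides multipliers. In exchange, it does not require a strongly convex objective and it uses a single loop with fixed step sizes. Conditions that provide multipliers are also used in \cite{CP12,Vu13,Comb13,Becker}. For the objective \eqref{e:app}, Theorem~\ref{t:app}\ref{t:a1} shows that lower semicontinuity of the $L$-infimal convolutions is enough for a convergent full splitting to exist. Theorem~\ref{t:app}\ref{t:a2} shows that this hypothesis cannot simply be dropped, even when the objective is a strongly convex quadratic on an interval.
\end{remark}

\end{document}
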